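# A SHARP DIMENSION THRESHOLD FOR UNIFORM ROBUSTIFICATION IN QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly convex quadratic problems in $n$ variables are studied whose linear coefficient is a $C^2$ embedding of an $m$-dimensional parameter ball. It is shown that a convex penalty can always reduce the sensitivity of the objective value on the whole ball by a prescribed factor if and only if $n\ge 2m+2$. From this dimension on, the objective value can even be made constant. Below it, a topological obstruction defeats every convex penalty on suitable polynomial instances. For an affine linear coefficient the threshold is $m+1$, and the worst-case increase of the objective grows like the $2/3$ power of the radius. The leading constant is determined.

## 1 Introduction

This paper deals with the parametric problems

$$\min_{x\in\mathbb R^n} f(x,p)=\frac12x^\top Qx+b(p)^\top x+c(p),\qquad p\in P, \tag{1.1}$$

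where $P\subset\mathbb R^m$ is a closed ball with center $p_0$ and radius $r>0$. The matrix $Q$ is symmetric positive definite, $b$ and $c$ are of class $C^2$, and $b$ embeds $P$ into $\mathbb R^n$. We write $x(p)$ for the minimizer and $F(p)$ for the optimal value.

A *penalty* is a proper, lower semicontinuous, convex function $R$ on $\mathbb R^n$. It may be tailored to the data, but it does not depend on $p$. It defines a feedback and a realized objective value,

$$\tilde x(p)=\operatorname*{argmin}_{x\in\mathbb R^n}\ f(x,p)+R(x),\qquad \widehat F(p)=f(\tilde x(p),p). \tag{1.2}$$

Bernauer and Griesse [4] introduced the penalty $R(x)=\frac\beta2\|f_p(x,p_0)\|^2$. They proved that $\nabla\widehat F(p_0)\to0$ as $\beta\to\infty$ whenever $b_p(p_0)$ has rank $m$, while $\widehat F(p_0)-F(p_0)$ stays bounded. Thus the sensitivity at a single parameter can be made arbitrarily small in every dimension $n\ge m$.

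The application suggested in [4] is a production process whose output quality should stay steady while $p$ drifts. This calls for the uniform estimate

$$\operatorname{Lip}\widehat F\le\alpha\operatorname{Lip}F, \tag{1.3}$$

where $\alpha\in[0,1)$ is fixed and $\operatorname{Lip}$ is the Lipschitz constant on $P$. Our main result is that

$$\text{every instance admits a penalty satisfying (1.3)}\quad\Longleftrightarrow\quad n\ge2m+2 .$$

Both implications hold in a stronger form. If $n\ge2m+2$, then $\widehat F$ can be made equal to any given Lipschitz function, up to an additive constant. If $n\ge2$ and $m\le n\le2m+1$, then for each $\varepsilon>0$ there is a polynomial $b$ such that every penalty gives

$$\widehat F=F+\text{const}\quad\text{on an $\varepsilon$-dense subset of }P .$$

We add two quantitative results. The first concerns feedbacks that may amplify the variations of $x(p)$ by a factor $1+\gamma$. They overcome the obstruction, but on our instances the least possible cost is of order $\gamma^{-2}$. The second concerns affine $b$, for which the threshold is $n\ge m+1$. If $b_p^\top Q^{-1}b_p=I$, then lowering the sensitivity bound from $G$ to $\alpha G$ raises the maximal objective value, in the worst case, by

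$$\Big(\frac12+o(1)\Big)\big(\mu_m(1-\alpha)^2G^2r\big)^{2/3}\quad\text{as }r\to\infty,$$

where $\mu_1=3/2$ and $\mu_m=3\sqrt3/2$ for $m\ge2$.

The closest earlier work is [4]. Trade-offs between cost and sensitivity at a nominal model also appear in desensitized optimal control [9] and in distributionally robust optimization [6]. Inverse parametric programming realizes every continuous feedback by a convex program [3], but there the dependence of the program on $p$ is part of the design.

A second line of research concerns the norm of the gradient of a convex function, which governs $\widehat F-F$. On the whole space this norm is rigid. It determines a $C^2$ convex function that is bounded below, up to a constant [5]; see [13] for a proximal version. For $C^1$ convex functions it is constant only if the function is affine. Vincze [14] proves this using Brouwer's theorem and rays in the gradient direction, and both tools appear below. Our question is whether the norm can be prescribed on an embedded ball, and we know of no earlier answer. The positive half combines Whitney's projection argument [7, Chapter 1] with smooth convex interpolation [2, 12].

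Section 2 collects facts on penalties and monotone maps, and Section 3 establishes the threshold. The quantitative results follow in Sections 4 and 5. Section 6 gives two explicit examples.

We write $B(y,t)$ for an open Euclidean ball and $D^k$ for the closed unit ball of $\mathbb R^k$, with $D^0$ a point. A subset of $P$ is $\varepsilon$-dense if every point of $P$ is within distance $\varepsilon$ of one of its points.

## 2 Preliminaries

The following hypotheses are in force throughout.

**Assumption 2.1.** (1) *$Q$ is symmetric positive definite, and $b$, $c$ are $C^2$ on $\mathbb R^m$.*
(2) *On $P$, the map $b$ is injective and its Jacobian $b_p$ has rank $m$.*

Part (2) is the global form of the rank condition in [4]. Injectivity cannot be omitted: if $b(p)=b(q)$, then $\widehat F(p)-\widehat F(q)=F(p)-F(q)$ for every penalty. By compactness, a $C^1$ map $b$ satisfies (2) if and only if $\|b(p)-b(q)\|\ge\sigma\|p-q\|$ on $P$ for some $\sigma>0$.

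The substitution $x\mapsto Q^{1/2}x$ preserves the class of penalties. We therefore take $Q=I$, so that norms of decision vectors correspond to the $Q$-norm in the original variables. Then $x(p)=-b(p)$ and $F=c-\frac12\|b\|^2$. In particular, an instance can be specified by choosing $x(\cdot)$ and $F$ independently. Every feedback $\tilde x:P\to\mathbb R^n$, whether or not it comes from a penalty, satisfies

$$\widehat F(p)=F(p)+\frac12\|v(p)\|^2,\qquad v(p):=x(p)-\tilde x(p). \tag{2.1}$$

We call $v$ the *deviation*.

### 2.1. Deviations Generated by Penalties.

Let $M(y)=\min_z R(z)+\frac12\|z-y\|^2$ be the Moreau envelope of a penalty. By [11], $M$ is convex and $C^1$, and

$$v(p)=\nabla M(x(p)),\qquad \|v(p)-v(q)\|^2\le\big(v(p)-v(q)\big)^\top\big(x(p)-x(q)\big). \tag{2.2}$$

In the opposite direction we use the interpolation condition of [12, Corollary 1] and [2]. We include the short proof, which exhibits the penalty.

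**Lemma 2.2.** *Let $\kappa\in\{1,2\}$, and let $\phi:P\to\mathbb R$ and $v:P\to\mathbb R^n$ be continuous with*

$$\phi(p)-\phi(q)-v(q)^\top\big(x(p)-x(q)\big)\ge\frac\kappa2\|v(p)-v(q)\|^2\quad\text{for all }p,q\in P. \tag{2.3}$$

*Then $v$ is the deviation of a finite-valued penalty. If $\kappa=2$, the penalty can be chosen with $1$-Lipschitz gradient.*

*Proof.* Put $z=x-\kappa v$ and $h=\phi-\frac\kappa2\|v\|^2$. Then (2.3) is equivalent to $h(p)\ge h(q)+v(q)^\top(z(p)-z(q))$. Hence

$$R_0(y)=\max_{q\in P}\ h(q)+v(q)^\top(y-z(q))$$

satisfies $v(p)\in\partial R_0(z(p))$. For $\kappa=1$, take $R=R_0$. For $\kappa=2$, let $R$ be the Moreau envelope of $R_0$, whose gradient at $z(p)+v(p)$ is $v(p)$. In both cases $v(p)\in\partial R(x(p)-v(p))$, which is the optimality condition for (1.2). ☐

### 2.2. Monotone Maps.

A map $V:\mathbb R^n\to\mathbb R^n$ is *monotone* if $(V(y)-V(z))^\top(y-z)\ge0$ for all $y,z$. The map $\nabla M$ is an example. Taking $z=y+tV(y)$ and applying the Cauchy–Schwarz inequality gives

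$$\|V(y+tV(y))\|\ge\|V(y)\|\qquad\text{for all }t\ge0. \tag{2.4}$$

We will use (2.4) in a region where $V$ is nearly constant. Such a region can be found in a finite list that is fixed before $V$ is known.

**Proposition 2.3.** *For each $n\ge2$ there is a finite family $\mathcal Z$ of open balls in $\mathbb R^n$ with the following property. If $V$ is continuous and monotone, and every $Z\in\mathcal Z$ contains a point where $\|V\|\le1$, then $\operatorname{diam}V(Z)\le1/16$ for some $Z\in\mathcal Z$.*

The proof is in Appendix A.1. The next lemma says that two discs which cross, when viewed along $e_n$, are joined by a ray of any direction field close to $e_n$.

**Lemma 2.4.** *Let $k+l=n-1$ and write $\mathbb R^n=\mathbb R^k\times\mathbb R^l\times\mathbb R$. Let $g^-,W:D^k\to\mathbb R^n$ and $g^+:D^l\to\mathbb R^n$ be continuous, with*

$$\|g^-(s)-(s,0,-2)\|\le\tfrac18,\qquad\|g^+(t)-(0,t,2)\|\le\tfrac18,\qquad\|W(s)-e_n\|\le\tfrac18 .$$

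*Then $g^+(t)-g^-(s)=\lambda W(s)$ for some $s\in D^k$, $t\in D^l$ and $\lambda>0$.*

*Proof.* The vector $d=g^+(t)-g^-(s)$ is within $1/4$ of $(-s,t,4)$. Thus $\lambda(s,t)=d_n/W_n(s)$ is continuous and lies in $(0,5)$. We have

$$d-\lambda W(s)=(-s+\xi_1,\ t+\xi_2,\ 0),$$

where $\xi=(\xi_1,\xi_2)$ depends continuously on $(s,t)$ and $\|\xi\|\le\frac14+\frac58<1$. By Brouwer's theorem, the map $(s,t)\mapsto(\xi_1,-\xi_2)$ has a fixed point in $D^k\times D^l$. There $d=\lambda W(s)$. ☐

Finally, we need a standard consequence of isotopy extension [7, Chapter 8]. Appendix A.2 recalls the argument.

**Lemma 2.5.** *Let $n\ge2$, let $K_1,\dots,K_L\subset\mathbb R^n$ be disjoint closed balls, and let $A_1,\dots,A_L$ be orientation-preserving similarities such that the balls $A_j(K_j)$ are disjoint. Then some smooth diffeomorphism of $\mathbb R^n$ agrees with $A_j$ on $K_j$ for every $j$.*

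## 3 Main Results

We start with the positive half. Call a unit vector $u$ *free* if $p\mapsto(I-uu^\top)x(p)$ is injective on $P$ and has a Jacobian of rank $m$ there.

**Theorem 3.1.** *Suppose that a free vector exists. This is the case if $n\ge2m+2$, or if $b$ is affine and $n\ge m+1$. Let $H:P\to\mathbb R$ be Lipschitz. Then for every sufficiently large $\rho$ there is a penalty with $1$-Lipschitz gradient such that*

$$\widehat F=H+\frac{\rho^2}2\quad\text{on }P .$$

*Proof.* The cones $\{t(x(p)-x(q))\}$ and $\{x_p(p)\xi\}$ are $C^1$ images of $\mathbb R^{2m+1}$ and $\mathbb R^{2m}$. For $n\ge2m+2$ they have measure zero, and every unit vector outside them is free. For affine $b$, every unit vector orthogonal to the range of $b_p$ is free.

Let $u$ be free and $E=I-uu^\top$. Since $u$ is not in the range of $x_p(p)$, its orthogonal projection onto $\ker x_p(p)^\top$ is nonzero. Rescaling this projection gives a $C^1$ field $\nu$ on $P$ with $x_p^\top\nu=0$ and $u^\top\nu=1$. For $p,q\in P$ put $d=\|E(x(p)-x(q))\|$. Freeness and Taylor's formula give a constant $C$ with

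$$\|p-q\|\le Cd,\qquad\big|\nu(q)^\top(x(p)-x(q))\big|\le Cd^2. \tag{3.1}$$

We set

$$a=\tfrac14Ex,\qquad\phi=\rho\,u^\top x+\tfrac18\|Ex\|^2,\qquad v=\rho u+a+\omega\nu,$$

with a scalar function $\omega$ to be chosen. By (2.1), the desired identity for $\widehat F$ is equivalent to

$$\|\nu\|^2\omega^2+2(\rho+a^\top\nu)\,\omega=g,\qquad g:=2(H-F)-\|a\|^2.$$

For large $\rho$, a solution is

$$\omega=\frac1\rho\cdot\frac{g}{1+a^\top\nu/\rho+\sqrt{(1+a^\top\nu/\rho)^2+g\|\nu\|^2/\rho^2}} .$$

The functions $g$, $a$ and $\nu$ are Lipschitz and independent of $\rho$. Hence the supremum norm and the Lipschitz constant of $\omega$ are $O(1/\rho)$. Together with (3.1), this gives, uniformly in $p$ and $q$,

$$\begin{aligned}
\phi(p)-\phi(q)-v(q)^\top(x(p)-x(q))&=\tfrac18d^2-\omega(q)\,\nu(q)^\top(x(p)-x(q))\ \ge\ \big(\tfrac18-O(1/\rho)\big)d^2,\\
\|v(p)-v(q)\|^2&\le\big(\tfrac1{16}+O(1/\rho)\big)d^2 .
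\end{aligned}$$

For large $\rho$, Lemma 2.2 applies with $\kappa=2$. ☐

For the negative half it is not enough to exclude free vectors, since the deviation of a general penalty need not stay close to one direction. The following construction handles all continuous monotone maps at once.

**Proposition 3.2.** *Let $n\ge2$, $m\le n\le2m+1$ and $\varepsilon>0$. There are a smooth embedding $x^*:\mathbb R^m\to\mathbb R^n$ and a number $\theta>0$ with the following property. If $x:P\to\mathbb R^n$ is continuous with $\max_P\|x-x^*\|\le\theta$, and $V:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, then $\|V\circ x\|$ is constant on an $\varepsilon$-dense subset of $P$.*

*Proof.* **Step 1: Placing the discs.** Choose closed balls $U_1,\dots,U_N\subset P$ of positive radius such that every subset of $P$ meeting all of them is $\varepsilon$-dense. Let $\mathcal U$ be a finite $\frac1{16}$-net of the unit sphere of $\mathbb R^n$, and take $\mathcal Z$ from Proposition 2.3. Because $n\le2m+1$, there are integers $0\le k,l\le m$ with $k+l=n-1$.

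For each index $\iota=(i,j,Z,u)\in\{1,\dots,N\}^2\times\mathcal Z\times\mathcal U$, choose a similarity

$$S_\iota(y)=y_\iota+hO_\iota y,\qquad y_\iota\in Z,\quad O_\iota\in SO(n),\quad O_\iota e_n=u .$$

We take the points $y_\iota$ distinct. We then take the common factor $h>0$ so small that the balls $S_\iota(B(0,4))$ are disjoint and each lies in its ball $Z$.

**Step 2: Passing an embedding through the discs.** Identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}\subset\mathbb R^n$. Choose pairwise disjoint closed balls $K_\iota^\pm\subset\mathbb R^n$, centered in $\mathbb R^m$, with

$$K_\iota^-\cap\mathbb R^m\subset U_i,\qquad K_\iota^+\cap\mathbb R^m\subset U_j .$$

The balls $S_\iota(D^n\pm2e_n)$ are also pairwise disjoint. The discs $S_\iota(D^k\times\{0\}\times\{-2\})$ and $S_\iota(\{0\}\times D^l\times\{2\})$ are central sections of them, of dimension at most $\min(m,n-1)$. Hence there is an orientation-preserving similarity from $K_\iota^\pm$ onto $S_\iota(D^n\pm2e_n)$ whose inverse carries the respective disc into $\mathbb R^m$.

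Extend these similarities to a diffeomorphism by Lemma 2.5, and let $x^*$ be its restriction to $\mathbb R^m$. There are then affine maps $\sigma_\iota^-:D^k\to U_i$ and $\sigma_\iota^+:D^l\to U_j$ with

$$x^*(\sigma_\iota^-(s))=S_\iota(s,0,-2),\qquad x^*(\sigma_\iota^+(t))=S_\iota(0,t,2).$$

Put $\theta=h/8$. For $x$ as in the statement, the maps $g_\iota^\pm=S_\iota^{-1}\circ x\circ\sigma_\iota^\pm$ satisfy the hypotheses on $g^\pm$ in Lemma 2.4. They take values in $B(0,4)$, so $x\circ\sigma_\iota^\pm$ takes values in $Z$. In particular, every $Z\in\mathcal Z$ meets every set $x(U_i)$.

**Step 3: The obstruction.** Let $I_i$ be the range of $\|V\circ x\|$ on $U_i$, which is a compact interval. Suppose that $I_i$ lies strictly above $I_j$. After multiplying $V$ by a positive constant, we have

$$\|V\|>1\ \text{ on }x(U_i),\qquad\|V\|<1\ \text{ on }x(U_j). \tag{3.2}$$

Every ball of $\mathcal Z$ meets $x(U_j)$, so Proposition 2.3 provides $Z\in\mathcal Z$ with $\operatorname{diam}V(Z)\le1/16$. This ball also meets $x(U_i)$, and hence it contains a point where $\|V\|=1$. Consequently, $\|V-u\|\le1/8$ on $Z$ for some $u\in\mathcal U$.

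For $\iota=(i,j,Z,u)$, apply Lemma 2.4 to $g_\iota^\pm$ and $W=O_\iota^\top V\circ x\circ\sigma_\iota^-$. It yields $p\in U_i$, $q\in U_j$ and $\lambda>0$ with

$$x(q)=x(p)+h\lambda V(x(p)).$$

By (2.4), $\|V(x(q))\|\ge\|V(x(p))\|$, which contradicts (3.2).

The intervals $I_1,\dots,I_N$ therefore intersect pairwise, and so they have a common point. The corresponding level set of $\|V\circ x\|$ meets every $U_i$. ☐

**Theorem 3.3.** *Let $n\ge2$, $m\le n\le2m+1$ and $\varepsilon>0$. There is a polynomial $b$ satisfying Assumption 2.1 such that, for every $c$ and every penalty, $\widehat F-F$ is constant on an $\varepsilon$-dense subset of $P$. The conclusion persists under uniformly small perturbations of $b$.*

*Proof.* Approximate $x^*$ in $C^1(P)$ by a polynomial map $x$, so closely that $\max_P\|x-x^*\|<\theta$ and $x$ still embeds $P$. Put $b=-x$. By (2.1) and (2.2), $\widehat F-F=\frac12\|\nabla M\circ x\|^2$. Now apply Proposition 3.2 with $V=\nabla M$. ☐

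The constant and the subset may depend on the penalty. The two theorems combine to give the threshold.

**Corollary 3.4.** *Let $1\le m\le n$ and $\alpha\in[0,1)$. Every instance satisfying Assumption 2.1 admits a penalty with $\operatorname{Lip}\widehat F\le\alpha\operatorname{Lip}F$ if and only if $n\ge2m+2$.*

*Proof.* For $n\ge2m+2$, use Theorem 3.1 with $H=0$. The case $n=m=1$ is settled by the example in Section 6.1.

In the remaining cases, take $b$ from Theorem 3.3 with $\varepsilon=(1-\alpha)r/2$, and choose the polynomial $c$ so that $F(p)=e_1^\top p$. Then $\operatorname{Lip}F=1$. Every $\varepsilon$-dense set contains points $p$ and $q$ within $\varepsilon$ of $p_0+re_1$ and $p_0-re_1$, respectively, so that

$$F(p)-F(q)\ge(1+\alpha)r. \tag{3.3}$$

If $\widehat F-F$ takes the same value at $p$ and $q$, then $\operatorname{Lip}\widehat F\ge(1+\alpha)/2>\alpha$. ☐

**Remark 3.5.** For $m=1$ and $F(p)=p$, any two distinct points of the level set give $\operatorname{Lip}\widehat F\ge\operatorname{Lip}F$. Thus there is a polynomial problem with one parameter and three variables whose maximal sensitivity no penalty reduces at all. With one parameter and four variables, it can be reduced to zero in every instance.

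## 4 Dependence on the Gain

We now admit feedbacks that do not come from a penalty. A feedback has *gain at most* $\Gamma$ if

$$\|\tilde x(p)-\tilde x(q)\|\le\Gamma\,\|x(p)-x(q)\|\qquad\text{for all }p,q\in P.$$

By (2.2), every penalty produces gain at most $1$. This is a global counterpart of the stability estimate in [4, Theorem 3.5]. Any larger gain removes the obstruction, at a cost that diverges as the gain approaches $1$.

**Theorem 4.1.** (a) *For every instance there is a constant $C_1$ such that, for each $\gamma>0$, some feedback of gain at most $1+\gamma$ satisfies $\widehat F\equiv\max_PF+C_1\gamma^{-2}$.*

(b) *Let $n\ge2$, $m\le n\le2m+1$ and $\alpha\in[0,1)$. There are a polynomial instance and constants $C_2,\gamma_0>0$ with the following property. If a feedback satisfies (1.3) and has gain at most $1+\gamma$, where $0\le\gamma\le\gamma_0$, then $\gamma>0$ and*

$$\widehat F(p)-F(p)\ge C_2\gamma^{-2}\qquad\text{for all }p\in P.$$

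*Proof.* (a) We may assume that $F$ is not constant. Let $\|x(p)-x(q)\|\ge\sigma\|p-q\|$ on $P$, and put

$$\rho=\frac{\operatorname{Lip}F}{\sigma\gamma},\qquad v=\big(\rho^2+2(\max\nolimits_PF-F)\big)^{1/2}e_1 .$$

Then $\operatorname{Lip}v\le\sigma\gamma$, so the gain is at most $1+\gamma$. By (2.1), $\widehat F\equiv\max_PF+\rho^2/2$.

(b) We use the instance from the proof of Corollary 3.4 and put $L=\max_P\|x\|$. By Kirszbraun's theorem [8], a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to the whole space with the same constant. Let $T$ be such an extension of $x(p)\mapsto\tilde x(p)$. Then $V=(1+\gamma)I-T$ is continuous and monotone, and $V(x(p))=v(p)+\gamma x(p)$.

Proposition 3.2 yields $p,q$ satisfying (3.3) and $\|V(x(p))\|=\|V(x(q))\|$. Hence $\|v(p)\|$ and $\|v(q)\|$ differ by at most $2\gamma L$. Since $\widehat F(p)-\widehat F(q)\le2\alpha r$, we obtain

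$$(1-\alpha)r\le\tfrac12\|v(q)\|^2-\tfrac12\|v(p)\|^2\le2\gamma L\,\|v(q)\|.$$

Thus $\gamma>0$. For $\gamma\le1$, any two values of $v$ are at distance at most $6L$. Therefore $\|v\|\ge(1-\alpha)r/(2\gamma L)-6L$ on $P$, and (2.1) gives the claim for small $\gamma$. ☐

## 5 Dependence on the Radius

In this section $b$ is affine and $b_p^\top Q^{-1}b_p=I$. Equivalently, parameter distances are measured by their effect on the solution. After translations and an orthogonal transformation, we have $p_0=0$ and $x(p)=(p,0)$.

Fix $G>0$ and $\alpha\in[0,1)$, and put $\Delta=(1-\alpha)G$. The worst-case price of uniform robustification is

$$\Pi(r)=\sup_{F\in C^2,\ \operatorname{Lip}F\le G}\ \inf\Big\{\max_P\widehat F-\max_PF\ :\ R\text{ is a penalty with }\operatorname{Lip}\widehat F\le\alpha G\Big\}.$$

The example in Section 6.1 shows that $\Pi(r)=\infty$ if $n=m$.

**Theorem 5.1.** *In this affine setting, let $n>m$. Then*

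$$\Pi(r)=\Big(\frac12+o(1)\Big)\big(\mu_m\Delta^2r\big)^{2/3}\quad\text{as }r\to\infty,\qquad \mu_1=\frac32,\quad\mu_m=\frac{3\sqrt3}2\ \ (m\ge2).$$

*Proof.* **Upper bound.** Given a smooth convex function $\phi$ on $P$ and $\rho>\max_P\|\nabla\phi\|$, put

$$v=(a,w,0),\qquad a=\nabla\phi,\qquad w=\big(\rho^2-\|a\|^2+2(1-\alpha)(\max\nolimits_PF-F)\big)^{1/2}. \tag{5.1}$$

Then $\widehat F=\alpha F+(1-\alpha)\max_PF+\rho^2/2$. Thus the price is at most $\rho^2/2$ whenever (2.3) holds with $\kappa=1$.

For $m\ge2$, take $\phi=\frac\delta2\|p\|^2$ with $0<\delta<1$. Condition (2.3) becomes $(\operatorname{Lip}w)^2\le\delta(1-\delta)$. Since $\|\nabla w\|\le(\Delta+\delta^2r)/\sqrt{\rho^2-\delta^2r^2}$, it holds for

$$\rho^2=\delta^2r^2+\frac{(\Delta+\delta^2r)^2}{\delta(1-\delta)} .$$

The choice $\delta^3=\Delta^2/(2r^2)$ gives $\rho^2=(3+o(1))(\Delta^2r/2)^{2/3}$, as required. For $m=1$ a nonquadratic $\phi$ does better; see Appendix A.3.

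**Lower bound.** Fix $\eta\in(0,\frac12)$ with $\Delta_\eta:=((1-\eta)^2-\alpha)G>0$. Let $\psi$ be smooth and $2\pi$-periodic, such that $|\psi'|\le1$ and the mean of $|\psi'|$ is at least $1-\eta$. Define

$$F(p)=\frac{Gr}{\pi N}\,\psi\Big(\frac{\pi Np}r\Big)\quad(m=1),\qquad F(p)=\frac{(1-\eta)G}{N}\,s\,\chi(s)\,\psi(N\vartheta)\quad(m\ge2).$$

Here $(s,\vartheta)$ are polar coordinates for the first two components of $p$. The smooth cutoff $\chi$ takes values in $[0,1]$, vanishes near $0$, and equals $1$ for $s\ge r/2$. In the second case the radial derivative of $F$ is $O(1/N)$. Hence, in both cases, a large integer $N$ gives $\operatorname{Lip}F\le G$ and $|F|\le1$ on $P$.

Consider any penalty with $\operatorname{Lip}\widehat F\le\alpha G$. Put $\ell=\widehat F-F=\frac12\|v\|^2$ and $\rho=\max_P\|v\|$. The price of this penalty is at least $\rho^2/2-2$. We claim that

$$\Delta_\eta\le\frac{2\rho^2}{\eta r}+\Big(\frac{\rho^3}{\mu_m(1-\eta)r}\Big)^{1/2}. \tag{5.2}$$

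Let $m=1$, and write $v=(a,w)\in\mathbb R\times\mathbb R^{n-1}$. By (2.2), $v$ is Lipschitz and $\|v'\|^2\le a'$ almost everywhere. The mean of $|\ell'|$ is at least $\Delta_\eta$. The Cauchy–Schwarz inequality gives

$$2r\Delta_\eta\le\int_{-r}^r|a|a'\,dp+\int_{-r}^r\sqrt{(\rho^2-a^2)a'}\,dp\le\rho^2+\Big(2r\cdot\frac43\rho^3\Big)^{1/2},$$

which implies (5.2).

Let $m\ge2$. Restrict to the disc of radius $r$ in the first two parameters, and write $v=(a,w)\in\mathbb R^2\times\mathbb R^{n-2}$. By (2.2), $v$ is Lipschitz and $a$ is the gradient of a convex function. Thus, at almost every point of the disc, $v$ is differentiable, the Jacobian $A$ of $a$ is symmetric positive semidefinite, and $\|\partial_\tau v\|^2\le\tau^\top A\tau$. Here $\tau$ is the unit angular vector. At these points,

$$|\partial_\tau\ell|\le\rho\operatorname{tr}A+\sqrt{\rho^2-\|a\|^2}\,\sqrt{\tau^\top A\tau}. \tag{5.3}$$

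The divergence theorem bounds the integral of $\operatorname{tr}A$ over the disc by $2\pi r\rho$. The annulus $(1-\eta)r\le s\le r$ has area greater than $\pi\eta r^2$. It therefore contains a circle, of radius $s$ say, on which the preceding properties hold almost everywhere and the mean of $\operatorname{tr}A$ is at most $2\rho/(\eta r)$.

Let $\delta\ge0$ be the mean of $\tau^\top A\tau$ on this circle. Integration by parts shows that the radial component of $a$ has mean $s\delta$. Hence $\|a\|^2$ has mean at least $s^2\delta^2$. The mean of $|\partial_\tau\ell|$ is at least $\Delta_\eta$. Averaging (5.3) and applying the Cauchy–Schwarz inequality, we obtain

$$\Delta_\eta\le\frac{2\rho^2}{\eta r}+\sqrt{\delta(\rho^2-s^2\delta^2)} .$$

The maximum of $\delta(\rho^2-s^2\delta^2)$ over $\delta\ge0$ is $\rho^3/(\mu_ms)$. This proves (5.2).

If $\rho^3\le\mu_m\Delta^2r$, the first term on the right of (5.2) is $O(r^{-1/3})$. So in all cases $\rho^3\ge\mu_m(1-\eta)(\Delta_\eta-o(1))^2r$, uniformly over the admissible penalties. Let $r\to\infty$ and then $\eta\to0$. ☐

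**Remark 5.2.** In this normalization, the pointwise robustification of [4] raises the nominal value by at most $G^2/2$; see [4, Theorem 4.1]. No bound independent of $r$ holds for making $\widehat F$ constant. Indeed, the instances above satisfy $|F|\le1$, so for $\alpha=0$ the lower bound also applies to $\widehat F(p_0)-F(p_0)$.

## 6 Examples

In low codimension the obstruction can be seen directly from (2.4).

**6.1. A Quadratic Example.** Let $n\ge m$, $p_0=0$ and

$$f(x,p)=\frac12\|x-(p,0)\|^2+\frac G{2r}\|p\|^2,$$

so that $\operatorname{Lip}F=G$. Suppose that the penalty depends only on $x_1,\dots,x_m$. This covers all penalties when $n=m$. For any $n$, it covers all convex functions of $f_p(x,p_0)$, including the penalty of [4].

The deviation then lies in $\mathbb R^m\times\{0\}$, which we identify with $\mathbb R^m$. If $v(p)\ne0$, the ray $p+tv(p)$, $t\ge0$, meets every sphere about $0$ of radius larger than $\|p\|$. By (2.4), $\max_{\|p\|=s}\|v(p)\|$ is nondecreasing in $s$. Hence, for $0\le s<r$,

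$$(r-s)\operatorname{Lip}\widehat F\ \ge\ \max_{\|p\|=r}\widehat F-\max_{\|p\|=s}\widehat F\ \ge\ \frac G{2r}(r^2-s^2).$$

Letting $s\to r$ gives $\operatorname{Lip}\widehat F\ge G$. Thus no penalty of this form lowers the maximal sensitivity. For $n>m$, Theorem 3.1 supplies a different penalty that lowers it to zero.

**6.2. A Spiral.** Let $m=1$, $n=2$, $P=[0,2\pi]$ and

$$f(x,p)=\frac12\|x\|^2-p\,(x_1\cos p+x_2\sin p)+\frac12p^2+p .$$

Here $x(p)=p(\cos p,\sin p)$ and $F(p)=p$, and Assumption 2.1 holds. Every ray from $x(0)=0$ contains a point $x(q)$ with $q\in(0,2\pi]$. By (2.4), every penalty therefore satisfies $\|v(q)\|\ge\|v(0)\|$ for some such $q$. This gives $\widehat F(q)-\widehat F(0)\ge q$, and so $\operatorname{Lip}\widehat F\ge\operatorname{Lip}F$.

Now add a third variable that enters $f$ only through $\frac12x_3^2$. The value function is unchanged, but $e_3$ is free. By Theorem 3.1, a penalty on the three variables makes $\widehat F$ constant.

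## A Proofs

**A.1. Proof of Proposition 2.3.** We include in $\mathcal Z$ the $2n$ balls $B(\pm3\sqrt n\,e_i,1)$. Let $V$ satisfy the hypothesis and let $\|y\|<1$. Choose $e\in\{\pm e_1,\dots,\pm e_n\}$ with $e^\top V(y)\ge\|V(y)\|/\sqrt n$, and choose $z\in B(3\sqrt n\,e,1)$ with $\|V(z)\|\le1$. The vector $z-y$ is within distance $2$ of $3\sqrt n\,e$, so monotonicity gives

$$\|V(y)\|\le V(y)^\top(z-y)\le V(z)^\top(z-y)\le3\sqrt n+2 .$$

Thus $T=I+V$ maps $B(0,1)$ into $B(0,3\sqrt n+3)$.

We now use Minty's parametrization, as in the regularity theory of monotone maps [1]. Minty's theorem [10] states that $I+V$ is a bijection of $\mathbb R^n$ when $V$ is continuous and monotone. Moreover,

$$\|T(y)-T(z)\|^2\ge\|y-z\|^2+\|V(y)-V(z)\|^2, \tag{A.1}$$

so $T^{-1}$ is $1$-Lipschitz.

For small $\eta>0$, choose at least $C_n\eta^{-n}$ disjoint balls $B(y_j,2\eta)\subset B(0,1)$, where $C_n>0$ depends only on $n$. Add the balls $Z_j=B(y_j,\eta)$ to $\mathcal Z$.

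Suppose that $\operatorname{diam}V(Z_j)>1/16$ for all $j$. By (A.1), the connected set $T(Z_j)$ contains two points at distance greater than $1/16$. It meets every hyperplane between these points that is orthogonal to the segment joining them. By Fubini's theorem, its open $\eta$-neighborhood has volume at least $|D^{n-1}|\eta^{n-1}/16$. This neighborhood lies in $T(B(y_j,2\eta))$, because $T^{-1}$ is $1$-Lipschitz. The latter sets are disjoint, so

$$\frac{C_n|D^{n-1}|}{16\,\eta}\le|D^n|\,(3\sqrt n+3)^n .$$

We fix $\eta$, depending only on $n$, so small that this inequality fails. ☐

**A.2. Proof of Lemma 2.5.** The $L$-tuples of points in $\mathbb R^n$ with two equal entries form a finite union of subspaces of codimension $n\ge2$. The complement is open and connected. Hence the centers of the balls $K_j$ can be moved to the centers of the balls $A_j(K_j)$ along smooth paths without collisions.

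We move the balls in four stages. First shrink them about their centers to a sufficiently small common radius. Then translate them along the paths. Next rotate each about its center, along a path in $SO(n)$ from the identity to the rotational part of $A_j$. Finally inflate them to their target radii. The composite motion acts on $K_j$ as $A_j$.

The moving balls are disjoint at all times and, by compactness, so are slightly larger concentric balls. In each stage, multiply the affine velocity field of each ball by a smooth cutoff that equals $1$ on that ball and is supported in the larger one. The sum is a smooth time-dependent vector field with compact support, and its flow realizes the stage. The composition of the four flows is the required diffeomorphism. ☐

**A.3. The Upper Bound in Theorem 5.1 for $m=1$.** Fix $\lambda\in(0,1)$. Define the smooth increasing function $\zeta:[-1,1]\to(-1,1)$ by $\zeta(t)-\zeta(t)^3/3=2\lambda t/3$. In (5.1), take

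$$\rho^3=\frac{3\Delta^2r}{2\lambda^2},\qquad \phi'(p)=a(p)=\rho\,\zeta(p/r).$$

Differentiation gives

$$a'=\frac{\Delta^2}{\lambda(\rho^2-a^2)} .$$

The following estimates are uniform in $p$ and $F$ as $r\to\infty$. The function $a'$ lies between two positive multiples of $r^{-2/3}$, and $aa'=O(r^{-1/3})$. Therefore

$$\|v'\|^2\le a'^2+\frac{(\Delta+|aa'|)^2}{\rho^2-a^2}=(\lambda+o(1))\,a' . \tag{A.2}$$

Let $J$ be the interval with endpoints $p$ and $q$. The left side of (2.3) is at least $\frac12|p-q|^2\min_Ja'$.

If $|p-q|\le r^{5/6}$, then $\max_Ja'=(1+o(1))\min_Ja'$, since $\zeta'$ is positive and uniformly continuous. By (A.2), condition (2.3) holds with $\kappa=1$ for large $r$.

If $|p-q|>r^{5/6}$, the left side of (2.3) is at least a positive constant times $r^{1/6}|p-q|$. On the other hand,

$$\|v(p)-v(q)\|^2\le4\rho^2+|w(p)^2-w(q)^2|\le5\rho^2+2\Delta|p-q|=O(|p-q|).$$

So (2.3) again holds for large $r$. Hence $\Pi(r)\le\rho^2/2$ for large $r$, and letting $\lambda\to1$ gives the bound. ☐
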